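\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\title{MHE in Output Feedback Control via IQCs:\\
A Short Proof of a Corrected Stability Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Guo and Streif states that moving horizon estimation (MHE)
with a sufficiently long horizon renders a robustly detectable uncertain
feedback loop input-to-state stable (ISS). Its proof assumes that the
optimal MHE cost never exceeds the cost of the true trajectory, although
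that trajectory can be infeasible. We show that the theorem is false
without this assumption. With it, we give a short proof that retains the
original horizon bound and decay rate. We also show that the assumption
can be replaced by a small-gain condition on the design data, without
changing the estimator.
\end{abstract}

\section{Introduction}

Moving horizon estimation (MHE) reconstructs the state of a nonlinear
system by fitting a model trajectory to recent measurements. For a known
model, \cite{Schiller} proves robust stability by showing that a
detectability certificate decreases over each estimation window. The
work \cite{Muntwiler} treats parametric uncertainties. For MHE in a
feedback loop, small-gain conditions are derived in \cite{Yang} for
linear systems and in \cite{Unified} for nonlinear predictive control.

Guo and Streif \cite{GS} address non-parametric uncertainties described
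by integral quadratic constraints (IQCs) \cite{MR}. Their main result,
\cite[Theorem~5.2]{GS}, asserts that the closed loop is input-to-state
stable (ISS) whenever it is robustly detectable and the horizon exceeds
an explicit bound. The only proof known to us is the original one. Like
\cite{Schiller}, it bounds the optimal cost by the cost of the true
trajectory. However, the estimator of \cite{GS} has an additional
constraint, and the true trajectory need not satisfy it.

\emph{Contributions and outline:}
The theorem is false as printed, so we cannot prove it in that form.
After fixing the setting in Sections~\ref{sec:setup}
and~\ref{sec:detect}, we state the cost comparison used in \cite{GS} as
a hypothesis. Under this single added hypothesis,
Section~\ref{sec:mhe} obtains the full conclusion, with the same horizon
bound and decay rate, from one sum, one completed square and one
induction. The remaining sections are not needed for that proof.
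Section~\ref{sec:verify} replaces the hypothesis by a small-gain
condition that can be checked offline. Section~\ref{sec:examples}
refutes the printed statement with a scalar linear system. It also shows
that no estimator using only past data can guarantee ISS from robust
detectability alone. Section~\ref{sec:conclusion} concludes. None of our
proofs relies on a cited result.

\emph{Notation:}
We write $\|x\|_A^2=x^\top Ax$ for $A\succeq0$. For $B\succ0$, the
number $\bar\lambda(A,B)$ is the least $\lambda$ with
$A\preceq\lambda B$. The operators $\col$ and $\diag$ stack vertically
and diagonally. Numbered items of \cite{GS} refer to its extended
version.

\section{Problem Setup}\label{sec:setup}

Consider the system
\begin{subequations}\label{eq:sys}
\begin{align}
x_{k+1}&=f(x_k,w_k,d_k,u_k),\label{eq:sysa}\\
y_k&=h(x_k,w_k,d_k,u_k),\quad v_k=g(x_k,w_k),\label{eq:sysb}\\
d_k&=\Delta(v_k),
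\end{align}
\end{subequations}
with state $x_k\in\mathbb X\subseteq\mathbb R^n$, disturbance
$w_k\in\mathbb W$, measurement $y_k\in\mathbb Y$ and an unknown static
map $\Delta$. The input is $u_k=\kappa(\hat x_k)$, where $\kappa$ is
given and $\hat x_k\in\mathbb X$ is a state estimate. We seek constants
$C>0$ and $\lambda\in(0,1)$, independent of the trajectory, such that
\begin{equation}\label{eq:iss}
\|x_k\|\le C\lambda^k(\|x_0\|+\|x_0-\hat x_0\|)
+\frac{C}{1-\lambda}\,\omega_k
\end{equation}
for all $k\ge0$, where $\omega_k:=\max_{i<k}\|w_i\|$ and $\omega_0:=0$.
This is an exponential form of the ISS property \cite[(4)]{GS}.

In \cite{GS}, the maps $f,h,g,\kappa$ are also Lipschitz, $g$ and
$\Delta$ vanish at the origin, the domains are products of intervals,
$\mathbb W$ is bounded and contains $0$, and the feedback
$u_k=\kappa(x_k)$ is input-to-state stabilizing. Our stability proofs do
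not use these assumptions. Our counterexamples satisfy all of them.

\section{Robust Detectability with IQCs}\label{sec:detect}

We attach to \eqref{eq:sys} the filter
\begin{equation}\label{eq:filter}
\begin{aligned}
\psi_{k+1}&=A_\Psi\psi_k+B_\Psi\col(v_k,d_k),\\
z_k&=C_\Psi\psi_k+D_\Psi\col(v_k,d_k),
\end{aligned}
\end{equation}
with $\psi_k\in\mathbb R^{n_\psi}$, $n_\psi\ge1$, and put
$\theta_k:=\col(x_k,\psi_k)$. A \emph{true trajectory} solves
\eqref{eq:sys} and \eqref{eq:filter} with $\psi_0=0$.

A \emph{model trajectory}, marked by tildes, solves \eqref{eq:sysa},
\eqref{eq:sysb} and \eqref{eq:filter} on a time interval with the same
inputs $u_i=\kappa(\hat x_i)$. It respects the sets
$\mathbb X,\mathbb W,\mathbb Y$, but the signal $\tilde d$ and the
initial filter state are free. For a pair of such trajectories, let
$\tilde\chi_i:=\col(\theta_i-\tilde\theta_i,\theta_i)$.

\begin{definition}[{\cite[Definitions~3.1, 3.3]{GS}}]\label{def:det}
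The loop is \emph{robustly detectable} if there are a filter
\eqref{eq:filter}, $\rho\in(0,1)$, symmetric matrices $M,Z,P$ with
$P_1:=P-\diag(0,\rho^{-2}Z)\succ0$, and
$\hat M,Q,Q_0,R,R_0\succeq0$ such that
\begin{equation}\label{eq:iqc}
0\le z_i^\top Mz_i-\psi_i^\top Z\psi_i
+\rho^{-2}\psi_{i+1}^\top Z\psi_{i+1}
\end{equation}
and
\begin{align}
\tilde\chi_{i+1}^\top P\tilde\chi_{i+1}\le{}&
\rho^2\tilde\chi_i^\top P\tilde\chi_i
+\|w_i\|_{Q_0}^2+\|w_i-\tilde w_i\|_Q^2\notag\\
&+\|\hat x_i-\tilde x_i\|_{R_0}^2+\|y_i-\tilde y_i\|_R^2\notag\\
&+\|\tilde z_i\|_{\hat M}^2-z_i^\top(M+\hat M)z_i\label{eq:det}
\end{align}
hold at every step of every pair of true and model trajectories.
\end{definition}

The definition in \cite{GS} is worded for infinite trajectories and then
applied to finite windows. We have stated it as it is applied there,
which is also what the test \cite[Proposition~4.2]{GS} certifies.

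Partition $P$ according to $\col(\theta-\tilde\theta,\theta)$, and let
$(P_{11}\ \ P_{12})$ be its first block row. This is also the first
block row of $P_1$. Hence $P_{11}\succ0$, and the row equals $P_{11}E$
with $E:=(I\ \ P_{11}^{-1}P_{12})$.

\section{MHE-based Robust Stabilization}\label{sec:mhe}

We recall the estimator \cite[(27)--(30)]{GS}. Fix a horizon $N\ge1$,
scalars $\varepsilon>0$ and $\xi\ge0$, and a matrix $P_0\succeq P_{11}$.
At time $k\ge1$, put $N_k:=\min\{k,N\}$, $s:=k-N_k$ and
\[
S_k[\phi]:=\sum_{i=s}^{k-1}\rho^{2(k-1-i)}\phi_i .
\]
For a model trajectory on $[s,k]$, let
$a:=\hat\theta_s-\tilde\theta_s$ and
\begin{align*}
J:={}&(2+\varepsilon)\rho^{2N_k}\|a\|_{P_0}^2
+S_k\big[\|\tilde z\|_{\hat M}^2\big]\\
&+S_k\big[(2+\xi)\|\tilde w\|_Q^2+(1+\xi)\|y-\tilde y\|_R^2\big],\\
\Lambda:={}&S_k\big[\|\hat x-\tilde x\|_{R_0}^2\big]
-\varepsilon\rho^{2N_k}\|a\|_{P_0}^2\\
&-\xi S_k\big[\|\tilde w\|_Q^2+\|y-\tilde y\|_R^2\big].
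\end{align*}
The MHE minimizes $J$ over all such trajectories with $\Lambda\le0$.
The estimate $\hat\theta_k=\col(\hat x_k,\hat\psi_k)$ is the endpoint
$\tilde\theta_k$ of a minimizer, and $\hat\theta_0=\col(\hat x_0,0)$.
As in \cite{GS}, minimizers are assumed to exist. Any one may be chosen.

Let $J_k^\star$ be the optimal cost. The true trajectory is itself a
model trajectory. We denote its values of $J$ and $\Lambda$ by
$J_k^\circ$ and $\Lambda_k^\circ$, so that
\begin{align}
J_k^\circ={}&(2+\varepsilon)\rho^{2N_k}
\|\theta_s-\hat\theta_s\|_{P_0}^2\notag\\
&+S_k\big[(2+\xi)\|w\|_Q^2+\|z\|_{\hat M}^2\big].\label{eq:Jtrue}
\end{align}
Finally, define $\hat Q:=(4+\xi)Q+Q_0$,
\[
P_2:=P_1+E^\top P_{11}E+\diag((2+\varepsilon)P_0,0),
\]
and $\lambda_m:=\bar\lambda(P_2,P_1)\ge1$. The horizon condition
$N>-\log_{\rho^2}\lambda_m$ of \cite{GS} is equivalent to
\begin{equation}\label{eq:horizon}
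\rho^{2N}\lambda_m<1.
\end{equation}

The assertion of \cite[Theorem~5.2]{GS} is that robust detectability and
\eqref{eq:horizon} imply ISS. Directly after \cite[(35)]{GS}, its proof
invokes optimality to obtain
\begin{equation}\label{eq:opt}
J_k^\star\le J_k^\circ\quad\text{for all }k\ge1.
\end{equation}
This is justified when $\Lambda_k^\circ\le0$, but it fails in general.
We therefore make it a hypothesis.

\begin{theorem}\label{thm:main}
Let the loop be robustly detectable and let \eqref{eq:horizon} hold.
Put $\lambda:=\rho\lambda_m^{1/(2N)}\in[\rho,1)$ and
$\chi_k:=\col(\theta_k-\hat\theta_k,\theta_k)$. There is $C>0$ such that
every closed-loop trajectory with property \eqref{eq:opt} satisfies
\begin{equation}\label{eq:main}
\|\chi_k\|\le C\lambda^k\|\chi_0\|
+C\sum_{i=0}^{k-1}\lambda^{k-1-i}\|w_i\|
\end{equation}
and the ISS estimate \eqref{eq:iss} for all $k\ge0$.
\end{theorem}

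\begin{proof}
Let $V_k:=\|\chi_k\|_{P_1}^2$. Fix $k\ge1$ and let tildes denote the
chosen minimizer. Then $\tilde\chi_k=\chi_k$ and
$\tilde\chi_s=\chi_s+\col(a,0)$. Adding \eqref{eq:iqc} to
\eqref{eq:det} and using
$\|w-\tilde w\|_Q^2\le2\|w\|_Q^2+2\|\tilde w\|_Q^2$ gives
\[
\|\tilde\chi_{i+1}\|_{P_1}^2\le\rho^2\|\tilde\chi_i\|_{P_1}^2
+\ell_i+\|w_i\|_{2Q+Q_0}^2-\|z_i\|_{\hat M}^2,
\]
where
\[
\ell:=2\|\tilde w\|_Q^2+\|\tilde z\|_{\hat M}^2
+\|y-\tilde y\|_R^2+\|\hat x-\tilde x\|_{R_0}^2.
\]
By definition, $S_k[\ell]=J+\Lambda-2\rho^{2N_k}\|a\|_{P_0}^2$. Since
$\Lambda\le0$ and $P_0\succeq P_{11}$, summation over the window yields
\begin{align*}
V_k\le{}&\rho^{2N_k}\big(\|\chi_s+\col(a,0)\|_{P_1}^2
-2\|a\|_{P_{11}}^2\big)\\
&+J_k^\star+S_k\big[\|w\|_{2Q+Q_0}^2-\|z\|_{\hat M}^2\big].
\end{align*}
The term in parentheses equals
\[
V_s+\|E\chi_s\|_{P_{11}}^2-\|a-E\chi_s\|_{P_{11}}^2 .
\]
Discard the last square, and add and subtract $J_k^\circ$. By
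\eqref{eq:Jtrue}, the $z$-terms cancel and the terms in $\chi_s$ sum to
$\rho^{2N_k}\|\chi_s\|_{P_2}^2$. Thus
\begin{equation}\label{eq:window}
V_k\le\rho^{2N_k}\lambda_mV_s+S_k\big[\|w\|_{\hat Q}^2\big]
+J_k^\star-J_k^\circ .
\end{equation}

Now use \eqref{eq:opt} and $\rho\le\lambda$ to obtain
\[
V_k\le\lambda_m\lambda^{2k}V_0
+\sum_{i=0}^{k-1}\lambda^{2(k-1-i)}\|w_i\|_{\hat Q}^2 .
\]
Indeed, this is trivial for $k=0$ and follows from \eqref{eq:window}
with $s=0$ for $1\le k\le N$. For $k>N$, insert the bound on $V_{k-N}$
into \eqref{eq:window} and use $\rho^{2N}\lambda_m=\lambda^{2N}$.
As $P_1\succ0$, taking square roots gives \eqref{eq:main}. This implies
\eqref{eq:iss}, because $\|x_k\|\le\|\chi_k\|$ and
$\|\chi_0\|\le\|x_0\|+\|x_0-\hat x_0\|$.
\end{proof}

If $R_0=0$, then $\Lambda\le0$ for every model trajectory, so
\eqref{eq:opt} is automatic. In this case the printed theorem holds.

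\begin{corollary}
If the loop is robustly detectable with $R_0=0$ and \eqref{eq:horizon}
holds, then all closed-loop trajectories satisfy \eqref{eq:iss} and
\eqref{eq:main}.
\end{corollary}

\begin{remark}
The use of an $N$-step Lyapunov function is due to \cite{Schiller}, and
the matrices $P_1,P_2$ come from \cite{GS}. The sum of \eqref{eq:iqc}
and \eqref{eq:det} is noted after \cite[Definition~3.3]{GS}, but it is
not used in the proof there. Starting from this sum removes the separate
telescoping of the IQC. The completed square replaces the block Schur
complement behind \cite[(32)]{GS}, and the induction replaces the
division of $k$ by $N$ and the resulting double sum. The final
permutation and the second Schur complement are unnecessary. Since
$\|x_k-\hat x_k\|\le\|\chi_k\|$, the estimate \eqref{eq:main} also
bounds the estimation error.
\end{remark}

\section{Verification of Stability}\label{sec:verify}

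Condition \eqref{eq:opt} involves the unknown true trajectory. To obtain
an offline test, we note that \eqref{eq:window} was derived without
\eqref{eq:horizon} or \eqref{eq:opt}, and we bound its last two terms.
Choose $\eta\in\mathbb R^{n_\psi}$ with $\|\col(0,\eta)\|_{P_0}=1$ and
set
\[
\gamma:=\frac1\varepsilon\Big(2+\varepsilon
+\sum_{j=0}^{N-1}\rho^{-2j-2}\|C_\Psi A_\Psi^j\eta\|_{\hat M}^2\Big).
\]

\begin{lemma}\label{lem:penalty}
For all $k\ge1$, we have
$J_k^\star\le J_k^\circ+\gamma\max\{\Lambda_k^\circ,0\}$.
\end{lemma}

\begin{proof}
If $\Lambda_k^\circ\le0$, the true trajectory is feasible and the claim
follows. Otherwise, modify the true trajectory by starting the filter at
$\psi_s+t\eta$, $t\in\mathbb R$. This gives a model trajectory with the
same $x,w,d,y$ and with
$\tilde z_{s+j}=z_{s+j}+tC_\Psi A_\Psi^j\eta$.

Its values $J(t)$ and $\Lambda(t)$ are quadratic polynomials. The
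coefficient of $t^2$ equals $-\varepsilon\rho^{2N_k}$ in $\Lambda$ and
is at most $\gamma\varepsilon\rho^{2N_k}$ in $J$. Hence
$J+\gamma\Lambda$ is concave. As $\Lambda(0)>0$, the polynomial
$\Lambda$ has roots $t_-<0<t_+$. Both are feasible, so concavity gives
\[
J_k^\star\le\min_{\pm}\,(J+\gamma\Lambda)(t_\pm)
\le J_k^\circ+\gamma\Lambda_k^\circ,
\]
as claimed.
\end{proof}

Shifting the filter state is how \cite{GS} shows that the MHE problem is
feasible. Moving along a line until a quadratic constraint becomes
active is a familiar device from trust-region methods \cite{MS}.

\begin{theorem}\label{thm:smallgain}
Let the loop be robustly detectable, and put
$\sigma:=\gamma\,\bar\lambda(\diag(R_0,0),P_1)$. If
\begin{equation}\label{eq:smallgain}
q:=\rho^{2N}\lambda_m+\sigma\,\frac{1-\rho^{2N}}{1-\rho^2}<1,
\end{equation}
then there are $C>0$ and $\lambda\in(0,1)$ such that all closed-loop
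trajectories satisfy \eqref{eq:iss}.
\end{theorem}

\begin{proof}
We have $\Lambda_k^\circ\le S_k[\|x-\hat x\|_{R_0}^2]$, so
Lemma~\ref{lem:penalty} gives $J_k^\star-J_k^\circ\le\sigma S_k[V]$.
Thus \eqref{eq:window} implies
\begin{equation}\label{eq:max}
V_k\le q_k\max_{s\le i<k}V_i+c\,\omega_k^2,
\end{equation}
where $c:=\bar\lambda(\hat Q,I)/(1-\rho^2)$ and $q_k$ is the expression
in \eqref{eq:smallgain} with $N_k$ in place of $N$. Let $\mu:=q^{1/N}$.
Applying \eqref{eq:max} for $k=1,\dots,N-1$ gives a constant
$K\ge c/(1-q)$, independent of the trajectory, such that
\[
V_k\le K(\mu^kV_0+\omega_k^2)
\]
for $k<N$. The same bound follows for $k\ge N$ by induction, since
\eqref{eq:max} then gives
\[
V_k\le qK(\mu^{k-N}V_0+\omega_k^2)+c\,\omega_k^2
\le K(\mu^kV_0+\omega_k^2).
\]
Taking square roots yields \eqref{eq:iss} with $\lambda=\sqrt\mu$.
\end{proof}

\begin{remark}
For $R_0=0$, condition \eqref{eq:smallgain} is exactly
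\eqref{eq:horizon}. The closest argument known to us is that of
\cite{Unified}, which also bounds an excess estimation cost and takes a
maximum over past errors. There the excess comes from a control
objective rather than from a violated constraint.
\end{remark}

\section{Examples}\label{sec:examples}

In both examples, $\mathbb X=\mathbb Y=\mathbb R$,
$\mathbb W=[-1,1]$ and $w$ does not enter the system. We use the static
filter of \cite[Lemma~4.6]{GS}, that is, $n_\psi=1$, $D_\Psi=I_2$ and
$A_\Psi,B_\Psi,C_\Psi$ zero. We take $M,\hat M,Z,Q,Q_0$ to be zero.
Then \eqref{eq:iqc} holds, and $\psi_{i+1}=\tilde\psi_{i+1}=0$ at every
step. We verify \eqref{eq:det} for all values of its arguments.

\subsection{A Linear Counterexample}

Consider
\begin{equation}\label{eq:lin}
x_{k+1}=2x_k+u_k,\quad y_k=x_k,\quad u_k=-2\hat x_k,
\end{equation}
with $g=0$ and $\Delta=0$. Exact state feedback gives $x_{k+1}=0$.

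\begin{proposition}\label{prop:false}
For \eqref{eq:lin}, there are design data that meet all hypotheses of
\cite[Theorem~5.2]{GS} and for which the closed loop diverges without
disturbances.
\end{proposition}

\begin{proof}
For $0<p\le72$, let $P=\diag(pI_2,I_2)$. The left side of
\eqref{eq:det} is
\begin{multline*}
4p(x_i-\tilde x_i)^2+4(x_i-\hat x_i)^2\\
\le(4p+8)(y_i-\tilde y_i)^2+8(\hat x_i-\tilde x_i)^2 .
\end{multline*}
So the loop is robustly detectable with $R=4p+8$, $R_0=8$ and
$\rho=1/3$. Choose $P_0=pI_2$, $\varepsilon=1$, $\xi=0$ and $N=1$. Then
$P_2=\diag(5pI_2,I_2)$ and $\rho^2\lambda_m=5/9$, so
\eqref{eq:horizon} holds.

Put $e_k:=x_k-\hat x_k$. At time $k+1$, in the variables
$t:=\tilde x_k-\hat x_k$ and $\tau:=\tilde\psi_k$, the MHE minimizes
\[
\tfrac p3(t^2+\tau^2)+R(e_k-t)^2
\quad\text{s.t.}\quad \tfrac p3(t^2+\tau^2)\ge24t^2 .
\]
As $p\le72$, the best $\tau$ makes the constraint active. It remains to
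minimize $24t^2+R(e_k-t)^2$, which gives $t=Re_k/(R+24)$. Every
minimizer therefore leads to
\[
e_{k+1}=2(e_k-t)=\frac{12}{p+8}\,e_k,\qquad x_{k+1}=2e_k .
\]
For $p=1$, $x_0=1$ and $\hat x_0=0$, we obtain $x_{k+1}=2(4/3)^k$.
\end{proof}

The same family shows that Theorem~\ref{thm:smallgain} reaches beyond
Theorem~\ref{thm:main}. For $p=60$, we have
$J_{k+1}^\star=\frac{372}{17}e_k^2$ and $J_{k+1}^\circ=20e_k^2$, so
\eqref{eq:opt} fails whenever $e_0\ne0$. Yet $\gamma=3$, $\sigma=2/5$
and $q=43/45$, so \eqref{eq:smallgain} holds.

\subsection{Robust Detectability Alone Is Insufficient}

Retuning repairs the preceding example. This is not always possible.
Consider $y_k=v_k=x_k$, $u_k=\hat x_k$ and
\begin{equation}\label{eq:nonlin}
x_{k+1}=2\sgn(d_k)\min\{|d_k|,|x_k-u_k|\}.
\end{equation}
The right side is twice the median of $d_k$, $x_k-u_k$ and $u_k-x_k$,
and hence is Lipschitz. Exact state feedback again gives $x_{k+1}=0$.

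\begin{proposition}
The loop \eqref{eq:nonlin} is robustly detectable with data that do not
depend on $\Delta$. Consider any estimator that determines $\hat x_k$
from $\hat x_0$ and the inputs and outputs up to time $k-1$. Then there
is a map $\Delta$ with $|\Delta(v)|\le|v|$ such that $x_0=1$ and
$\hat x_0=0$ lead to $|x_k|=2^k$ for all $k$.
\end{proposition}

\begin{proof}
Let $\alpha:=|y_i-\tilde y_i|$ and $\beta:=|\hat x_i-\tilde x_i|$. Then
$|x_{i+1}|\le2\alpha+2\beta$ and $|\tilde x_{i+1}|\le2\beta$, so
\[
\|\tilde\chi_{i+1}\|^2\le(2\alpha+4\beta)^2+(2\alpha+2\beta)^2
\le20\alpha^2+32\beta^2 .
\]
This is \eqref{eq:det} with $P=I_4$, $R=20$, $R_0=32$ and any $\rho$.

We construct $\Delta$ along the trajectory, keeping $|x_k|=2^k$ and
$x_k\hat x_k\le0$. Both hold for $k=0$. Suppose that they hold up to
time $k$. The estimate $\hat x_{k+1}$ is then already determined, while
$\Delta(x_k)$ is still unassigned because $x_0,\dots,x_k$ are distinct.
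Set $\Delta(x_k)=\pm2^k$ with $\Delta(x_k)\hat x_{k+1}\le0$. Since
$|x_k-u_k|\ge2^k$, we get $x_{k+1}=2\Delta(x_k)$, which completes the
induction. At all other points, put $\Delta=0$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The stability theorem of \cite{GS} needs an additional hypothesis. Under
the cost comparison \eqref{eq:opt} that its proof already uses, it
follows in full from the window estimate \eqref{eq:window} and an
induction. The same estimate gives ISS of the unchanged scheme under the
offline condition \eqref{eq:smallgain}. That condition is only
sufficient, and it would be useful to find less conservative ones.

\begin{thebibliography}{9}

\bibitem{Schiller}
J.~D. Schiller, S.~Muntwiler, J.~K\"ohler, M.~N. Zeilinger, and
M.~A. M\"uller, ``A Lyapunov function for robust stability of moving
horizon estimation,'' \emph{IEEE Trans. Autom. Control}, vol.~68,
pp.~7466--7481, 2023.

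\bibitem{Muntwiler}
S.~Muntwiler, J.~K\"ohler, and M.~N. Zeilinger, ``MHE under parametric
uncertainty -- Robust state estimation without informative data,''
arXiv:2312.14049, 2023.

\bibitem{Yang}
Y.~Yang \emph{et al.}, ``Sub-optimal moving horizon estimation in
feedback control of linear constrained systems,'' arXiv:2304.06216,
2023.

\bibitem{Unified}
J.~D. Schiller, P.~Buscherm\"ohle, and M.~A. M\"uller, ``A unified
framework for the theoretical analysis of output-feedback MPC,''
arXiv:2612.19720, 2026.

\bibitem{GS}
Y.~Guo and S.~Streif, ``MHE in output feedback control of uncertain
nonlinear systems via IQCs,'' \emph{IEEE Control Syst. Lett.}, 2025,
doi:10.1109/LCSYS.2025.3629926. Extended version: arXiv:2511.03221.

\bibitem{MR}
A.~Megretski and A.~Rantzer, ``System analysis via integral quadratic
constraints,'' \emph{IEEE Trans. Autom. Control}, vol.~42,
pp.~819--830, 1997.

\bibitem{MS}
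J.~J. Mor\'e and D.~C. Sorensen, ``Computing a trust region step,''
\emph{SIAM J. Sci. Stat. Comput.}, vol.~4, pp.~553--572, 1983.

\end{thebibliography}
\end{document}
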